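\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{The parallel complexity of covering a stationary front in nonsmooth nonconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A descent method for a nonsmooth nonconvex multiobjective problem returns one substationary point per run. A front is usually assembled from many runs, which can be executed in parallel. We determine how fast any such scheme can close the holes in the front. Consider $p$ weakly upper semismooth, $L$-Lipschitz objectives, each at most $\Delta$ above its infimum at the starting point. One substationary point with Goldstein radius $\varepsilon$ and tolerance $\delta$ costs $O(T)$ oracle calls, where $T=\Delta L^2/(\varepsilon\delta^3)$. We ask for a front that is certified by substationary points, at a resolution $h\ge 4L\varepsilon$, for all but a fraction $\theta$ of the Chebyshev reference points. For fixed $p\ge2$, small $\theta$ and $h/\Delta$, $\delta\lesssim L/\log(\Delta/(L\varepsilon))$, and sufficiently large dimension, the optimal number of parallel rounds is
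\[
\Theta\big(T/\max\{\theta,(h/\Delta)^{p-1}\}\big).
\]
The lower bound holds for all randomized algorithms, even if the number of queries per round is exponential in the dimension. In particular, when no hole is allowed, parallel queries improve the worst-case time by at most a factor depending on $p$.

\section{Introduction}
A designer who has to balance weight against stiffness is rarely satisfied with one compromise. The designer wants to see the available trade-offs, and wants to know whether a gap among them belongs to the problem or was left by the solver. We study the cost of providing this information for the problem
\begin{equation}\label{MOP}
\min\ F(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
in which the objectives are Lipschitz and may be nonsmooth and nonconvex.

Descent methods for \eqref{MOP} include the proximal bundle method \cite{MKW} and the method of Gebken and Peitz \cite{GP}, which is based on the Goldstein subdifferential. Maleknia and Soleimani-damaneh \cite{MS} equipped the latter approach with a finite line search of Mifflin type for weakly upper semismooth objectives. Their theory concerns a single run. To obtain a front, they start the method from many points and measure the largest hole between neighboring results. This practice suggests a question. Runs from different starting points can be executed simultaneously. Can enough of them, possibly exchanging information, produce a front without holes in about the time of one run? If not, how does the size of the holes decrease with time?

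The cost of one point is well understood. Zhang et al.\ \cite{Zhang} find a Goldstein stationary point of a scalar function with $O(T)$ oracle calls, where
\[
T:=\frac{\Delta L^2}{\varepsilon\delta^3};
\]
see also \cite{Davis,GJ}. As in \cite{MS}, we write $\varepsilon$ for the radius and $\delta$ for the tolerance, which is the reverse of the convention in \cite{Zhang}. Dimension-free bounds require randomization \cite{Jordan}. Kornowski \cite{Korn} recently proved that $T$ is optimal for sequential zero-respecting algorithms, provided that $\delta\lesssim\min\{L,\varepsilon L^2/\Delta,\Delta/\varepsilon\}$.

The complexity results for fronts that we are aware of concern smooth objectives. There are upper bounds for direct multisearch \cite{CDGR}, front descent \cite{LMP}, higher-order methods \cite{CDLL}, and path following under strong convexity \cite{BDK}. Lapucci and Mansueto \cite{LM} showed that one particular front method can leave large holes. The lower bounds of Sampaio \cite{Samp} concern a single Pareto stationary point. None of these works determines what parallel queries can achieve.

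We call a reference point \emph{covered} if the corresponding point of the computed front is supported, up to $h$, by a point that is substationary for the objectives active there (Definition \ref{cover}). Suppose that a fraction $\theta$ of the reference points may remain uncovered, and put
\[
\theta_*:=\max\{\theta,(h/\Delta)^{p-1}\}.
\]
For $h\ge4L\varepsilon$ we prove the following.
\begin{itemize}
\item A subgradient method whose runs share their evaluations needs $O_p(T/\theta_*)$ rounds in expectation (Theorem \ref{upper}). It also satisfies the bound $48T/\theta$, which does not involve $p$, $h$ or $n$. It accepts arbitrary subgradients under the semismoothness assumption of \cite{MS}.
\item If $\theta_*\le c_p$, $\delta\le c_pL/\log(\Delta/(L\varepsilon))$, and $n$ is large, every randomized algorithm needs $c_pT/\theta_*$ rounds (Theorem \ref{lower}). The number $Q$ of queries per round enters only through a factor $\log(2Q)$ in the required dimension. The hard problems are semialgebraic, and their true Pareto front has no gap where the algorithm leaves one.
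\end{itemize}
Thus, after $kT$ rounds, the smallest uncovered fraction that can be guaranteed is of order $1/k$, until the resolution $h$ is reached. Adding starting points does not change this rate.

The lower bound rests on a tube that winds through the objective space, and which every computed front must cross. Finding a substationary point with values in the tube is as hard as solving a scalar problem with initial gap of order $\Delta/\theta_*$. We cannot use the theorem of \cite{Korn} for that scalar problem. It does not treat parallel queries, and for the enlarged gap its parameter range excludes the usual choice $\delta\approx\varepsilon$. We therefore construct a suitable scalar function, starting from Kornowski's block structure.

Section \ref{S2} contains the definitions. The algorithm is analyzed in Section \ref{S3}. The scalar function is constructed in Section \ref{S4}, the lower bound is proved in Section \ref{S5}, and Section \ref{S6} gives conclusions.

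\section{Mathematical preliminaries}\label{S2}
We write $\|\cdot\|$ for the Euclidean norm, $\B(x,\varepsilon)$ for the open ball, and $\one$ for the vector of ones. Inequalities between vectors are componentwise. We put $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and $q=p-1$. The Clarke subdifferential \cite{Clarke} is $\partial f$, and the Goldstein subdifferential $\partial_\varepsilon f(x)$ is the closed convex hull of $\bigcup_{y\in\B(x,\varepsilon)}\partial f(y)$. Given $\varepsilon,\delta>0$, a point $x$ is \emph{substationary for} $I\subset\{1,\dots,p\}$ if
\[
\operatorname{conv}\textstyle\bigcup_{i\in I}\partial_\varepsilon f_i(x)
\]
contains a vector of norm at most $\delta$. If $I$ is not mentioned, it is the full index set.

A Lipschitz function $g$ \emph{ascends along $v$ at rate $a$} on an open set $O$ if $\nabla g^Tv\ge a$ almost everywhere on $O$. Equivalently, $g(x+tv)\ge g(x)+at$ for all $x\in O$ and all small $t>0$. In that case $\xi^Tv\ge a$ for all Clarke subgradients at points of $O$. Consequently, $x$ is not substationary for $I$ if all $-f_i$, $i\in I$, ascend on $\B(x,\varepsilon)$ along one unit vector at a rate greater than $\delta$.

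A locally Lipschitz function $f$ is \emph{weakly upper semismooth} \cite{Mifflin,MS} if
\[
\limsup_k\xi_k^Td\ge\liminf_k\frac{f(x+t_kd)-f(x)}{t_k}
\]
for all $x,d$, all $t_k\downarrow0$ and all $\xi_k\in\partial f(x+t_kd)$. Semialgebraic Lipschitz functions are semismooth \cite{BDL}, and so they have this property.

\begin{assumption}\label{A}
Each $f_i$ is $L$-Lipschitz and weakly upper semismooth, $f_i(0)=0$, and $f_i\ge-\Delta$.
\end{assumption}

We parametrize fronts by the Chebyshev, or Pascoletti--Serafini, scalarization \cite{PS}. The set of reference points is $W=[-\Delta,\Delta]^q\times\{0\}$, and fractions of $W$ refer to $q$-dimensional volume. For $r\in W$ and a finite set $X\subset\R^n$, let
\[
\varphi_r(x)=\max_i\,(f_i(x)-r_i),\qquad
\mu_X(r)=\min_{x\in X\cup\{0\}}\varphi_r(x),\qquad
\pi_X(r)=r+\mu_X(r)\one .
\]
The line $r+\R\one$ enters the region dominated by $F(X\cup\{0\})$ at $\pi_X(r)$. These points form the \emph{computed front}. Both $\varphi_r(x)$ and $\mu_X(r)$ are $1$-Lipschitz in $r$ for $\|\cdot\|_\infty$.

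\begin{definition}\label{cover}
Let $h>0$. The set $X$ \emph{covers} $r\in W$ if some $x\in X$ satisfies $F(x)\le\pi_X(r)+h\one$ and is substationary for
\[
I=\{i:\ f_i(x)\ge\pi_X(r)_i-h\}.
\]
\end{definition}

\begin{remark}\rm
Three facts explain this definition.

(i) It is a necessary condition for optimality. If $X$ contains a minimizer of $\varphi_r$, then $r$ is covered, by Clarke's rule for a maximum.

(ii) For convex objectives it is approximately sufficient. Averaging the subgradient inequalities of the objectives in $I$ gives
$\varphi_r(x')\ge\mu_X(r)-h-2L\varepsilon-\delta\|x'-x\|$ for all $x'$.

(iii) It permits only holes that have a first-order explanation. If $I$ is the full set, then $\pi_X(r)$ is within $h$, in each component, of the value of a substationary point. Otherwise $x$ is substationary for a proper subfamily of the objectives, as happens next to a gap of a disconnected Pareto front.
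\end{remark}

An algorithm works in \emph{rounds}. In each round it queries at most $Q$ points, chosen measurably from the earlier answers and a random seed. Its output $X$ is a subset of the queried points. For the upper bound, the oracle returns $F(x)$ and one subgradient of each objective, given by an arbitrary Borel selection. For the lower bound, it returns $F(x)$ and the entire sets $\partial f_i(x)$. Multi-start, continuation and population methods all fit this model.

\section{Covering the front}\label{S3}
In this section $0<\delta\le L$ and $4L\varepsilon\le h\le\Delta$. Divide $W$ into $M=\lceil4\Delta/h\rceil^q$ equal cubes with centers $r^1,\dots,r^M$, and write $\varphi_j=\varphi_{r^j}$. At a queried point $z$, let $\xi_j(z)$ be the oracle's subgradient of the first objective that attains the maximum in $\varphi_j(z)$.

We perform one descent run for each cube. Its null steps use a random point of the trial segment, as in \cite{Zhang}. The runs adopt each other's points, as in decomposition methods \cite{MOEAD}. Run $j$ stores a point $x_j$ and a sum $S_j$ of $k_j$ subgradients, and it is \emph{open} if $\|S_j\|>k_j\delta$. To \emph{restart} it at $z$ means to set $x_j=z$, $S_j=\xi_j(z)$ and $k_j=1$.

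\medskip\noindent\textbf{Algorithm 1} (input $\theta\in[0,1]$). Query $0$ and restart every run there. While more than $\theta M$ runs are open, perform the following round.
\begin{enumerate}
\item For each open $j$, set $d_j=-S_j/\|S_j\|$ and draw $t_j$ uniformly from $(0,\varepsilon)$. Query $x_j+\varepsilon d_j$ and $x_j+t_jd_j$.
\item For every $j$, open or not, let $z$ minimize $\varphi_j$ among all points queried in this round. If $\varphi_j(z)\le\varphi_j(x_j)-\varepsilon\delta/4$, restart run $j$ at $z$ (serious step). Otherwise, if $j$ is open, add $\xi_j(x_j+t_jd_j)$ to $S_j$ and increase $k_j$ by one (null step).
\end{enumerate}
Return $X=\{x_1,\dots,x_M\}$.
\medskip

The first lemma shows that the choice of subgradients does not matter.

\begin{lemma}\label{line}
Under Assumption \ref{A}, for all $x$, $d$ and $j$,
\[
\int_0^\varepsilon\xi_j(x+td)^Td\,dt\ge\varphi_j(x+\varepsilon d)-\varphi_j(x).
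\]
\end{lemma}
\begin{proof}
Put $g_i(t)=f_i(x+td)$ and $m_i(t)=\min\{\xi^Td:\xi\in\partial f_i(x+td)\}$. The function $m_i$ is bounded and lower semicontinuous. Wherever $g_i'(t)$ exists, weak upper semismoothness gives $\liminf_{s\downarrow t}m_i(s)\ge g_i'(t)$. If $t$ is also a Lebesgue point of $m_i$, it follows that $m_i(t)\ge g_i'(t)$. For almost every $t$, the derivative of $\varphi_j(x+td)$ equals $g_i'(t)$ for every maximizing index $i$. Integration gives the claim.
\end{proof}

\begin{theorem}\label{upper}
Suppose that Assumption \ref{A} holds, $0<\delta\le L$ and $4L\varepsilon\le h\le\Delta$. Algorithm 1 stops almost surely, and its output leaves at most a fraction $\theta$ of $W$ uncovered. It makes at most $2M$ queries per round. The expected number of rounds is at most $48T\min\{1/\theta,M\}$, and the expected number of queries is at most $95MT$.
\end{theorem}
\begin{proof}
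\emph{Coverage.} By Step 2, $\varphi_j(x_j)\le\varphi_j(z)+\varepsilon\delta/4$ for every point $z$ queried so far. Suppose that run $j$ is not open at termination, and let $r$ belong to its cube. Since $\|r-r^j\|_\infty\le h/4$,
\[
\varphi_r(x_j)\le\mu_X(r)+h/2+\varepsilon\delta/4\le\mu_X(r)+h .
\]
Each summand of $S_j$ lies in $\partial f_i(z)$, for some $z\in\B(x_j,\varepsilon)$ and some $i$ that attains the maximum in $\varphi_j(z)$. For this $i$,
\[
f_i(x_j)-r_i\ge\varphi_j(x_j)-2L\varepsilon-h/4\ge\mu_X(r)-h .
\]
As $\|S_j/k_j\|\le\delta$, the point $r$ is covered. At most $\theta M$ cubes belong to open runs.

\emph{Cost.} Fix $j$ and omit it from $S$, $k$ and $d$. Define
\[
\Psi=\sqrt{\|S\|^2+4L^4/\delta^2},\qquad
Z=\frac2\delta(\Psi-k\delta+2L),\qquad
Y=\frac{44L^2}{\varepsilon\delta^3}\big(\varphi_j(x_j)-\varphi_j(0)+\Delta\big).
\]
Assumption \ref{A} gives $Y\ge0$. After a restart, $0\le Z\le10L^2/\delta^2$. A null step from an open state also gives a value $Z'\ge0$, because the new sum has norm at least $k\delta-L$. A serious step lowers $Y$ by at least $11L^2/\delta^2$, so the new value of $Y+Z$ is at most the old value of $Y$ minus one.

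Condition on the past and suppose that $j$ is open. If $\varphi_j(x_j+\varepsilon d)\le\varphi_j(x_j)-\varepsilon\delta/4$, a serious step occurs. Otherwise, Lemma \ref{line} shows that $\xi=\xi_j(x_j+t_jd)$ satisfies $\mathbb E\,\xi^TS\le\delta\|S\|/4$. The value $\Psi'$ that a null step would produce therefore obeys
\[
\mathbb E\Psi'\le\Psi+\frac{2\,\mathbb E\,\xi^TS+L^2}{2\Psi}\le\Psi+\frac\delta2 .
\]
Hence $\mathbb EZ'\le Z-1$. If a serious step replaces this null step, the new value of $Y+Z$ is at most $Y-1\le Y+Z'$.

Thus $Y+Z$ decreases by at least one in conditional expectation whenever $j$ is open, and it does not increase in other rounds. Its initial value is at most $44T+10L^2/\delta^2\le47T$. The expected number of pairs consisting of a round and a run that is open in it is therefore at most $47MT$. Every round after the initial query has at least $\max\{1,\theta M\}$ open runs, and each open run makes two queries. Since $T\ge1$, the bounds follow.
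\end{proof}

\section{A scalar function that resists parallel queries}\label{S4}
We now construct a scalar function on which every point found within a given number of rounds still has an ascent direction. Fix an even integer $B\ge2$ and $N=2^J$ with $1\le J\le B$. Put
\[
m=B^2,\qquad\alpha=\frac1{1000B},\qquad\eta=\frac{\alpha}{2m},\qquad t_B=\frac{B^3}4 .
\]
Each coordinate will receive a positive integer \emph{rank}. We call a function a \emph{chain of length $R$} if the following holds for every integer $0\le t<R$. At each point whose coordinates of rank greater than $t$ are smaller than $\eta$ in absolute value, the value of the function does not change when the coordinates of rank greater than $t+1$ are set to zero.

\subsection{Constructing one cell}
The blocks, the saturating sum and the normalized weights below are adapted from Kornowski \cite{Korn}. His shifted median is replaced by a play operator, a device from the theory of hysteresis. It exposes the coordinates of a block in a fixed order, however many points are queried.

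Let $[t]_a$ be the projection of $t$ onto $[-a,a]$, and let $\psi(t)=[t]_1-[t]_\alpha$. For $y\in\R^m$, put $\hat y_1=y_1$. For $j\ge2$, let $\hat y_j$ be the projection of $\hat y_{j-1}$ onto $[y_j-j\alpha/m,\,y_j+j\alpha/m]$. Define
\[
\beta(y)=\frac1m\sum_{j=1}^m[\hat y_j]_{3\alpha}.
\]
A cell has the variable $u=(u^1,\dots,u^B,z)$, with blocks $u^b\in\R^m$ and $z\in\R$. Let
\[
\varrho_b=\frac1m\sum_j|\psi(u^b_j)|\quad(1\le b\le B),\qquad\varrho_0=1,\qquad\varrho_{B+1}=0,
\]
\[
\tilde w_b=\big(\min\{\varrho_{b-1}-\tfrac14,\ \tfrac34-\varrho_b\}\big)_+\quad(1\le b\le B+1).
\]
The first $b$ with $\varrho_b\le1/2$ has $\tilde w_b\ge1/4$. Hence $w=\tilde w/\|\tilde w\|$ is well defined, and we set
\[
g(u)=\sum_{b=1}^B\Big(\frac1m\sum_j\psi(u^b_j)+w_b\,\beta(u^b)\Big)+z-(1-w_{B+1})[z]_\alpha .
\]
The rank of $u^b_j$ is $\min\{(b-1)m/4+j,\ t_B\}$, and the rank of $z$ is $t_B$.

\begin{lemma}\label{cell}
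The function $g$ has the following properties.
\begin{itemize}
\item[(i)] It is $4$-Lipschitz, $g(0)=0$, and $|g(u)-z|\le B+1/2$.
\item[(ii)] It is a chain of length $t_B$.
\item[(iii)] For every $u$ there is a vector $v$, with entries in $[0,1]$ and $\|v\|\le B$, along which $g$ ascends at rate $1/20$ on $\B(u,B/16)$. Moreover, $v^b_j=0$ whenever $|u^b_j|>B+1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Near almost every $y$, each $\hat y_j$ equals some $y_i$ plus a constant of absolute value at most $\alpha$. Thus $\nabla\beta\ge0$, and the sum of its entries is the fraction of indices with $|\hat y_j|<3\alpha$. This fraction is at most one, and it is at least the fraction of indices with $|y_j|\le\alpha$. Also, $\partial\beta/\partial y_i=0$ when $|y_i|>1$.

The map $u\mapsto\varrho$ is $(1/B)$-Lipschitz, so $\tilde w$ is $(2/B)$-Lipschitz and $w$ is $(16/B)$-Lipschitz. Almost everywhere $\nabla g=\xi+e$, where $\xi\ge0$ is obtained by differentiating with $w$ held fixed, and
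\[
\|e\|\le(16/B)\,3\alpha\sqrt{B+1}\le48\alpha .
\]
The contributions of $\psi$, $\beta$ and $z$ to $\xi$ each have norm at most one. This proves the Lipschitz bound. The other two claims follow from the definition, since $|\psi|\le1$ and $|\beta|\le3\alpha$.

(ii) Suppose that $|y_j|<\eta$ for all $j>k$. For $j>k+1$ we have
\[
|\hat y_{k+1}-y_j|<(k+1)\alpha/m+2\eta\le j\alpha/m,
\]
so $\hat y_j=\hat y_{k+1}$. Hence $\beta(y)$ depends only on $y_1,\dots,y_{k+1}$.

Now let $t<t_B$, and let all coordinates of rank greater than $t$ be smaller than $\eta$ in absolute value. They do not affect the $\psi$ terms or $w$. If $(b-1)m/4\le t$, the preceding observation shows that $\beta(u^b)$ involves only ranks up to $t+1$. If $(b-1)m/4>t$, fewer than $m/4$ coordinates of block $b-1$ have rank at most $t$. Then $\varrho_{b-1}\le1/4$ and $w_b=0$. In particular $w_{B+1}=0$, and the terms in $z$ cancel.

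(iii) Give $v$ the entry $w_b(u)$ on each coordinate of block $b$ with $|u^b_j|\le B+1$, the entry $w_{B+1}(u)$ on $z$, and zero elsewhere. Then $\|v\|\le B$. Consider $\xi$ at almost any $u'\in\B(u,B/16)$. It vanishes on the block coordinates with $|u^b_j|>B+1$.

If $b\le B$ and $w_b(u')>0$, then $\varrho_b(u')<3/4$, so at least one fifth of the coordinates of block $b$ lie in $(-1,1)$. Those outside $[-\alpha,\alpha]$ contribute to $\xi$ through $\psi$, and the others are accounted for by $\beta$. The entries of $\xi$ in block $b$ therefore sum to at least $w_b(u')/5$. The $z$ entry is at least $w_{B+1}(u')$. The unit vectors $w(u)$ and $w(u')$ are at distance at most one, and so
\[
\nabla g(u')^Tv\ge\tfrac15w(u)^Tw(u')-48\alpha B\ge\tfrac1{10}-\tfrac{48}{1000}\ge\tfrac1{20}.\qedhere
\]
\end{proof}

\subsection{Linking the cells}
A sum of many cells has a large Lipschitz constant. A minimum of many cells has substationary points where many of them tie. We use a minimum in which later variables make old terms inactive.

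For $1\le k\le N$, let $2^{\nu(k)}$ be the largest power of two dividing $k$. The \emph{parent} of $k<N$ is $k^+=k+2^{\nu(k)}\le N$, as in a Fenwick tree \cite{Fenwick}. Note that $\nu(k^+)>\nu(k)$. Put $\lambda_k=2$ for odd $k$ and $\lambda_k=1+1/J$ for even $k$. For $a\in\R^N$, define
\[
A_N=\max\{a_N,-2\},\qquad A_k=\max\{a_k,\ -2,\ \lambda_kA_{k^+}-3\}\quad(k<N),
\]
\[
\Phi_0(a)=\min\Big\{N+1,\ \min_k(k+A_k)\Big\},\qquad\Phi(a)=\Phi_0(a)-\|(a+\one)_-\| .
\]

\begin{lemma}\label{tree}
The function $\Phi$ has the following properties.
\begin{itemize}
\item[(i)] It is nondecreasing and $7$-Lipschitz, $\Phi(0)=1$, and $\Phi\le N+1$.
\item[(ii)] On the set where $|a_k|\le1/4$ for all $k\ge k_0$, it depends only on $a_1,\dots,a_{k_0}$.
\item[(iii)] If $|a_N|\le1/4$, then $\Phi$ ascends at rate $1/2$ on $\B(a,1/8)$ along some $\omega\in[0,1]^N$ satisfying
\[
\sum_{k\ \mathrm{odd}}\omega_k^2\le7,\qquad\sum_{k\ \mathrm{even}}\omega_k^2\le7J^2,\qquad\omega_k=0\ \text{ if }a_k>5N .
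\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The product of the $\lambda_k$ along a sequence of parents is at most $2(1+1/J)^J<6$. Hence $\Phi_0$ is $6$-Lipschitz. The other claims are immediate.

(ii) Downward induction gives $A_k=a_k$ for $k\ge k_0$. Whenever $k^+\ge k_0$, the entry $\lambda_kA_{k^+}-3$ is less than $-2$ and plays no role. Finally, $k+a_k>k_0+a_{k_0}$ and $(a_k+1)_-=0$ for $k>k_0$.

(iii) Suppose first that $\|(a+\one)_-\|\ge1/2$, and let $\omega$ be the normalization of $(a+\one)_-$. On the ball, the gradient of $-\|(\cdot+\one)_-\|$ is a unit vector within $1/2$ of $\omega$. Since $\Phi_0$ is nondecreasing, the claim follows.

Otherwise, every $a'\in\B(a,1/8)$ has all entries greater than $-2$, and $P:=\Phi_0(a')<N+1$. The constants $-2$ and $N+1$ are therefore inactive. Let $k$ attain the minimum at $a'$, so that $P-k=A_k\ge-2$. If $k<N$, then $A_{k^+}\ge P-k^+$, which gives
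\[
P-k\ge\lambda_k(P-k-2^{\nu(k)})-3 .
\]
Thus $P-k\le5$ for odd $k$, and $P-k\le5J2^{\nu(k)}$ for even $k$. The latter bound also holds for $k=N$.

Near almost every such $a'$, the function $\Phi_0$ is an affine function of a single variable $a'_l$, with slope at least one. Here $l$ is found by starting at $k$ and passing to the parent as long as the third entry attains the maximum. Each passage increases $A$ by at most $3$, so $a'_l\le N+3J$ and $a_l\le5N$. Since $\nu$ increases strictly along the way, $0\le l-k<2^{\nu(l)}$. Put $P_0=\Phi_0(a)$, so that $|P-P_0|<1$. It follows that $l$ belongs to
\[
\{l\text{ odd}:|l-P_0|\le6\}\ \cup\ \{l\text{ even}:|l-P_0|\le6J2^{\nu(l)}\}.
\]
This set does not depend on $a'$. It has at most $7$ odd elements, and at most $6J+1$ elements for each value $\nu=1,\dots,J$. Let $\omega$ be the indicator vector of those elements for which $a_l\le5N$. Then $\nabla\Phi^T\omega\ge\nabla\Phi_0^T\omega\ge1$ almost everywhere on the ball.
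\end{proof}

\subsection{Hiding the coordinates}
The last step is a random rotation, a standard device in randomized and parallel lower bounds; see \cite{Nem,CDHS}. An oracle is \emph{local} if it answers a query in the same way for any two functions that agree near the query point.

\begin{theorem}\label{scalar}
Let $B\ge2$ be even, let $N=2^J$ with $1\le J\le B$, and let $\varepsilon>0$. There is $d_0=d_0(B,N)$ such that, for $Q\ge1$ and $d\ge d_0\log(2Q)$, there is a random semialgebraic $1$-Lipschitz function $\tau:\R^d\to\R$ with the following properties.
\begin{itemize}
\item[(i)] We have $\tau(0)=0$, and $\tau$ attains its maximum, which is at most $2N\varepsilon$.
\item[(ii)] Let a randomized algorithm make at most $NB^3/8$ rounds of $Q$ queries to a local oracle. With probability at least $9/10$, for every queried point $y$ there is a unit vector along which $\tau$ ascends at rate $1/(20000B)$ on $\B(y,\varepsilon)$.
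\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: a long chain.} Let $x=(x^1,\dots,x^N)\in\R^K$, where $x^k$ is a cell variable for odd $k$ and a real number for even $k$. With $H=8B$, put
\[
a_k(x)=g(x^k)/H\quad(k\text{ odd}),\qquad a_k(x)=x^k/H\quad(k\text{ even}),\qquad\tau_0(x)=H\Phi(a(x)).
\]
This function is $28$-Lipschitz, $\tau_0(0)=H$, and $\tau_0\le H(N+1)$. Add $jt_B$ to the ranks in the cell $x^{2j+1}$, and give $x^{2j}$ the rank $jt_B$. Then $x^N$ has rank $R:=NB^3/8$.

Let $t<R$ and $j=\lfloor t/t_B\rfloor$, and suppose that all coordinates of rank greater than $t$ are smaller than $\eta$ in absolute value. By Lemma \ref{cell}(i), $|a_k|\le1/4$ for $k\ge2j+1$. Lemmas \ref{tree}(ii) and \ref{cell}(ii) now show that $\tau_0$ is a chain of length $R$.

\emph{Step 2: ascent.} Suppose that $|x^N|<\eta$. Take $\omega$ from Lemma \ref{tree}(iii) at $a(x)$. For odd $k$, take $v_k$ from Lemma \ref{cell}(iii) at $x^k$. Let $v$ have the components $20\omega_kv_k$ for odd $k$ and $\omega_k$ for even $k$. Then
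\[
\|v\|^2\le2800B^2+7J^2\le(53B)^2 .
\]
For $x'\in\B(x,B/16)$ we have $\|a(x')-a(x)\|<1/32$, and $a(x'+tv)\ge a(x')+t\omega/H$ for small $t>0$. Since $\Phi$ is nondecreasing, $\tau_0$ ascends along $v$ at rate $1/2$ on this ball. The entries of $v$ lie in $[0,20]$, and they vanish on all coordinates of $x$ that exceed $5NH+2B$. Hence
\[
v^Tx\le C:=20K(5NH+2B).
\]

\emph{Step 3: rotation.} Put $\rho=240(C+53B^2)$, and let $\Pi$ be the projection onto the closed ball of radius $2\rho$ about $0$ in $\R^d$. Let $U$ be a uniformly random $d\times K$ matrix with orthonormal columns, which inherit the ranks of the coordinates. The function
\[
\tau_1(y)=\tau_0(U^T\Pi y)-60(\|y\|-\rho)_+
\]
is semialgebraic and $88$-Lipschitz, and it attains its maximum.

Consider a modified execution of the algorithm, in which round $t$ is answered after replacing all columns of rank greater than $t$ by zero. Its queries in round $t$ depend only on the seed and on the columns of rank less than $t$. Conditionally on these, any other column $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. For each query $y$ of that round, spherical concentration gives
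\[
\Pr\big(|U_i^T\Pi y|\ge\eta\big)\le2\exp\big(-(d-K)\eta^2/(8\rho^2)\big).
\]
If $d\ge K+8\rho^2\eta^{-2}\log(20KRQ)$, then with probability at least $9/10$ none of these events occurs in rounds $1,\dots,R$. In that case, by the chain property, the modified function agrees with $\tau_1$ near every query. By induction on the rounds, the two executions coincide. In particular, for every query $y$, the point $x=U^T\Pi y$ satisfies $|x^N|<\eta$.

Fix such a query. If $\|y\|\ge2\rho-B$, then $\tau_1$ ascends along $-y/\|y\|$ at rate $30-28=2$ on $\B(y,B/16)$. Otherwise $\Pi$ is the identity on this ball. With $v$ from Step 2, the derivative of $60(\|\cdot\|-\rho)_+$ along $Uv$ is then at most $60(C+53B^2)/\rho=1/4$ on the ball, so $\tau_1$ ascends along $Uv$ at rate $1/4$. In both cases some unit vector gives the rate $1/(212B)$.

Finally, set $\tau(y)=(\tau_1(\sigma y)-H)/(88\sigma)$ with $\sigma=B/(16\varepsilon)$. Since $HN/(88\sigma)\le2N\varepsilon$ and $88\cdot212<20000$, both claims follow.
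\end{proof}

\section{Holes that no algorithm can close quickly}\label{S5}
\subsection{Lowering the front along a winding path}
Let $G\ge4$ be an integer and let $\kappa=1/(2p^2)$. Choose a path that starts at $0$, moves between adjacent points of the grid $\{0,\dots,G-1\}^q$, and visits each point once. Traverse it $G+2$ times, alternately forward and backward. This gives a finite sequence $e_0,e_1,\dots$ made of $G+2$ \emph{sweeps}, each of which lists the grid once. Consecutive terms are adjacent or equal. Let $\gamma$ be the piecewise linear curve with $\gamma(k)=e_k$.

For $s\in\R^q$, let $\bar s$ be its projection onto $[0,G-1]^q$. Define
\[
\chi(s)=\prod_{i=1}^q(1-|s_i|)_+,\qquad\Lambda(t)=\frac{[t]_2+2}4,\qquad
D(s,t)=\kappa\sum_k\chi(\bar s-e_k)\Lambda(t-k).
\]
The number $D(s,t)$ will be the depth of the front at position $s$ when the function $\tau$ has the value $t$. The point of the construction is that a whole sweep uses up an increase of $G^q$ in $t$, while it adds only $\kappa$ to the depth.

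\begin{lemma}\label{depth}
The function $D$ has the following properties.
\begin{itemize}
\item[(i)] It is nondecreasing and $\kappa$-Lipschitz in $t$, and $0\le D\le G/4$.
\item[(ii)] We have $|D(s,t)-D(s',t)|\le\|s-s'\|_\infty/(2p)$.
\item[(iii)] Let $\sigma\in[0,G^p]$ and $\|s-\gamma(\sigma)\|_\infty\le1/(4q)$. Then $D(s,\cdot)$ has slope at least $\kappa/8$ on $(\sigma-1,\sigma+1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For almost every $t$, at most four of the functions $\Lambda(t-k)$ have nonzero slope, and that slope is $1/4$. The weights $\chi(\bar s-e_k)$ sum to one over each sweep, so $D\le\kappa(G+2)\le G/4$.

(ii) The sequence $\Lambda(t-k)$ is nonincreasing in $k$ and lies in $[0,1]$. Its oscillations within the individual sweeps therefore add up to at most one. Hence the values of $D(\cdot,t)$ at any two grid points differ by at most $\kappa$. On the box, $D(\cdot,t)$ is the multilinear interpolant of these values. Thus $|D(s,t)-D(s',t)|\le\kappa\|s-s'\|_1$, which gives the claim.

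(iii) Let $k=\lfloor\sigma\rfloor$. Both $\Lambda(t-k)$ and $\Lambda(t-k-1)$ have slope $1/4$ on the interval. At $\gamma(\sigma)$, their weights sum to at least one. Passing to $s$ changes each weight by at most $\|s-\gamma(\sigma)\|_1\le1/4$.
\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{lower}
For every $p\ge2$ there is $c_p>0$ with the following property. Let $L,\Delta,h,\varepsilon,\delta>0$ and $\theta\ge0$ satisfy
\begin{equation}\label{range}
4L\varepsilon\le h,\qquad\theta_*=\max\{\theta,(h/\Delta)^{p-1}\}\le c_p,\qquad
\delta\le\frac{c_pL}{\log(\Delta/(L\varepsilon))}.
\end{equation}
There is $n_0$, depending on these parameters and on $p$, such that the following holds for all $Q\ge1$ and $n\ge n_0\log(2Q)$. For every randomized algorithm that makes at most
\[
c_p\,T/\theta_*
\]
rounds of $Q$ queries, there is a semialgebraic map $F:\R^n\to\R^p$ satisfying Assumption \ref{A} on which, with probability at least $9/10$, the output leaves uncovered a cube that fills more than a fraction $\theta$ of $W$. For every $r$ in this cube, the line $r+\R\one$ meets the true Pareto front of $F$.
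\end{theorem}
\begin{proof}
\emph{Step 1: parameters.} Put $\zeta=\kappa/100$ and $G=\lfloor\zeta\theta_*^{-1/q}/5\rfloor$. If $c_p$ is small, then $G\ge4$ and $G\ge\zeta\theta_*^{-1/q}/10$. Rescaling the variables and the objectives changes neither $T$ nor \eqref{range}. We may therefore assume that $L=2$ and $\Delta=4G$. Since $\zeta/\Delta>\theta_*^{1/q}$, we have
\begin{equation}\label{small}
\varepsilon<h<\zeta,\qquad(\zeta/\Delta)^q>\theta .
\end{equation}
Let $B$ be the largest even integer with $160000B\delta<\kappa$, and let $N=2^J$ be the largest power of two with $2N\varepsilon\le G^p$. Then $1\le J\le p\log_2(\Delta/(L\varepsilon))$. For small $c_p$, condition \eqref{range} gives $B\ge\kappa/(320000\delta)\ge J$. As $T=16G/(\varepsilon\delta^3)$, the number $NB^3/8$ is at least $G^qT$ times a positive constant depending only on $p$. After decreasing $c_p$ once more, $NB^3/8\ge c_pT/\theta_*$. Take $\tau$ from Theorem \ref{scalar} with $d=n-q$.

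\emph{Step 2: the objectives.} For $s\in\R^q$, put $s_p=0$ and $\ell_i(s)=s_i-\frac1p\sum_js_j$ for $i=1,\dots,p$. The entries of $\ell(s)$ sum to zero, and $\ell_i(s)-\ell_p(s)=s_i$. It follows that
\begin{equation}\label{ell}
\max_i\ell_i(s)\ge\|s\|_\infty/p .
\end{equation}
For $x=(s,y)\in\R^q\times\R^d$, define
\[
E(s,t)=\ell(s)+\big(D(0,0)-D(s,t)\big)\one,\qquad
f_i(s,y)=\max\{-\Delta,\ E_i(s,\tau(y))\}.
\]
Each $f_i$ is semialgebraic and vanishes at $0$. Its Lipschitz constant is at most $1+1/(2p)+\kappa\le2$. Thus Assumption \ref{A} holds. By \eqref{ell} and Lemma \ref{depth},
\begin{equation}\label{anti}
\max_i\big(f_i(s',y)-E_i(s,t)\big)\ge\frac{\|s'-s\|_\infty}{2p}\qquad\text{whenever }\tau(y)\le t .
\end{equation}
Let $\tau^*=\max\tau$ and $s\in[-1,G]^q$. All entries of $E(s,\tau^*)$ exceed $-\Delta$, so this vector is attained by $F$. By \eqref{anti} and the monotonicity of $D$, it is Pareto optimal. It lies on the line $(s,0)+\R\one$.

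The answer to a query $(s,y)$ is determined by $s$ and by the behavior of $\tau$ near $y$. Hence Theorem \ref{scalar}(ii) applies to the algorithm. From now on, assume that its event of probability at least $9/10$ occurs, and let $X$ be the output.

\emph{Step 3: the tube.} For $\sigma\in[0,G^p]$, put $\Gamma(\sigma)=E(\gamma(\sigma),\sigma)$. All entries of $\Gamma(\sigma)$ are at least $-5G/4$. We claim that
\begin{equation}\label{tube}
\text{no queried point $x$ with }\|F(x)-\Gamma(\sigma)\|_\infty\le3\zeta\text{ is substationary.}
\end{equation}
Let $x=(s,y)$ be a queried point satisfying this inequality. The truncation at $-\Delta$ is inactive on $\B(x,\varepsilon)$. Taking differences and averages of the objectives gives
\[
\|s-\gamma(\sigma)\|_\infty\le6\zeta,\qquad|D(s,\tau(y))-D(\gamma(\sigma),\sigma)|\le3\zeta .
\]
By Lemma \ref{depth}(ii), $|D(s,\tau(y))-D(s,\sigma)|\le5\zeta<\kappa/16$. Parts (i) and (iii) of the same lemma now force $|\tau(y)-\sigma|<1/2$. Every $(s',y')\in\B(x,\varepsilon)$ therefore satisfies
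\[
\|s'-\gamma(\sigma)\|_\infty\le7\zeta\le1/(4q),\qquad|\tau(y')-\sigma|<1 .
\]
Let $v$ be the unit vector that Theorem \ref{scalar}(ii) provides for $y$. By Lemma \ref{depth}(iii), all $-f_i$ ascend along $(0,v)$ on $\B(x,\varepsilon)$ at the rate $\kappa/(160000B)>\delta$. This proves \eqref{tube}.

\emph{Step 4: the computed front crosses the tube.} Put $r(\sigma)=(\gamma(\sigma),0)$, so that $\Gamma(\sigma)=r(\sigma)+\Gamma_p(\sigma)\one$. The function
\[
\sigma\mapsto\mu_X(r(\sigma))-\Gamma_p(\sigma)=\min_{x\in X\cup\{0\}}\max_i\big(f_i(x)-\Gamma_i(\sigma)\big)
\]
is continuous. It is nonpositive at $\sigma=0$, because $F(0)=\Gamma(0)=0$. It is nonnegative at $\sigma=G^p$, by \eqref{anti} and $\tau\le G^p$. Hence there is $\sigma$ with $\pi_X(r(\sigma))=\Gamma(\sigma)$.

\emph{Step 5: the hole.} Consider the cube of all $r$ with $r_p=0$ and $\|r-r(\sigma)\|_\infty\le\zeta$. It lies in $[-1,G]^q\times\{0\}\subset W$, so by Step 2 all its lines meet the Pareto front. By \eqref{small}, it fills more than a fraction $\theta$ of $W$. On this cube, $\|\pi_X(r)-\Gamma(\sigma)\|_\infty\le2\zeta$.

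Suppose that some $r$ in the cube is covered by $x\in X$, with index set $I$. If $I$ is the full set, then $\|F(x)-\Gamma(\sigma)\|_\infty\le3\zeta$, which contradicts \eqref{tube}.

Otherwise, choose $j\notin I$. For $i\in I$ we have $f_i(x)\ge\Gamma_i(\sigma)-3\zeta$, so these objectives are not truncated on $\B(x,\varepsilon)$. Let $u\in\R^q$ be the $j$th coordinate vector if $j<p$, and let $u=-\one$ if $j=p$. In both cases $\ell_i(u)=-1/p$ for all $i\ne j$. By Lemma \ref{depth}(ii), all $-f_i$, $i\in I$, ascend along $(u,0)$ at rate $1/(2p)$ on the ball. After normalizing $u$, the rate is at least $1/(2p^{3/2})>\delta$. Thus $x$ is not substationary for $I$, which is again a contradiction.

The cube is therefore uncovered with probability at least $9/10$ over $\tau$ and the seed. By averaging, the same bound holds over the seed alone for some fixed $\tau$.
\end{proof}

\begin{corollary}\label{tight}
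Fix $p\ge2$, suppose that \eqref{range} holds, and let $n\ge n_0\log(2Q)$. Consider the least number of rounds that suffices, for every $F$ satisfying Assumption \ref{A}, to leave at most a fraction $\theta$ of $W$ uncovered with probability at least $1/2$.
\begin{itemize}
\item[(i)] If $Q\ge2M$, this number is $\Theta_p(T/\theta_*)$.
\item[(ii)] If $\theta=0$, then for every $Q\ge1$ it is
\[
\Theta_p\Big(\frac{\Delta^pL^2}{h^{p-1}\varepsilon\delta^3}\Big).
\]
\end{itemize}
\end{corollary}
\begin{proof}
The lower bounds are given by Theorem \ref{lower}. The upper bounds follow from Theorem \ref{upper}, Markov's inequality and $M\le(5\Delta/h)^q$. For (ii), execute Algorithm 1 with one query per round.
\end{proof}

\begin{remark}\rm
The proof also exhibits a hole in the geometric sense that is measured in \cite{MS}, without reference to active sets. By \eqref{tube} and Step 4, some point of the computed front is at distance greater than $\theta_*^{1/q}\Delta$ from the value of every substationary point that the algorithm has queried. For example, let $p=2$ and $k\ge1$, and suppose that \eqref{range} holds with $\theta=c_2/k$. Take any multi-start scheme in which each run makes at most $kT$ oracle calls. In sufficiently large dimension, there is a problem on which it leaves a hole of size at least $c_2\Delta/k$ with probability at least $9/10$. The number of starting points affects only the required dimension.
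\end{remark}

\section{Conclusion}\label{S6}
For a fixed number of objectives, in the range \eqref{range} and in large dimension, we have determined the parallel time needed to cover a stationary front. It is the cost $T$ of one substationary point divided by the fraction of the front that may be left uncovered, until that fraction reaches the size of one resolution cell. Descent runs that share their evaluations attain this bound, and no randomized first-order method improves it by more than a factor depending on $p$. Most of the front can be covered in parallel within a constant multiple of the time of one run. Closing the last hole can take as long, up to such a factor, as computing the entire front sequentially.

These results are worst-case statements about stationarity, and they do not assert global optimality for nonconvex problems. We have not optimized the constants $c_p$ and $n_0$. We leave open the optimal number of rounds in small dimension and at resolutions $h<4L\varepsilon$, as well as the need for the logarithm in \eqref{range}.

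\end{document}
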